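\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ft}{f_{\mathrm{TAP}}}
\newcommand{\ek}{\varepsilon_k}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\Tr}{\operatorname{Tr}}

\title{TAP Accuracy at Constant Order and the Samplewise Capacity of the Ising Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $Z$ of points of $\{-1,1\}^N$ that satisfy $M$ independent Gaussian half-space constraints with margin $\kappa\le0$, where $M$ is proportional to $N$. Ding and Sun conjectured that the Thouless--Anderson--Palmer (TAP) free energy of the sample approximates $\log Z$ with an error of order one. We prove this in two regimes: at small density for every $\kappa\le0$, and at every density up to and including the capacity for sufficiently negative $\kappa$. In the second regime, the number of constraints at which the solutions disappear differs by $O_P(1)$ from the number at which the TAP free energy changes sign, although it fluctuates on a scale of at least $\sqrt N$. A concave maximization problem therefore locates the satisfiability threshold of an individual instance to within boundedly many constraints. We also show that the solutions concentrate on a band around the TAP solution, with a Gaussian tail bound at every width. The conjecture at zero margin and large density remains open.
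\end{abstract}

\section{Introduction}
The Ising perceptron is the intersection of the discrete cube with random half-spaces. It is a basic model of a neural network with binary weights and of a dense random constraint satisfaction problem. The central quantities are the number of solutions and the capacity, which is the number of constraints that can be imposed before no solution is left. \citet{KM} predicted their leading-order behavior, and \citet{Mezard} derived the analogue for this model of the equations of \citet{TAP}.

Much of the leading-order picture is now rigorous. \citet{Tal00} and \citet{BNSX} computed the free energy at small density, and \citet{Xu} and \citet{NS} proved that the threshold is sharp. \citet{DS} and \citet{Huang} proved the Krauth--M\'ezard lower and upper bounds on the capacity at zero margin, under numerical conditions later verified by \citet{Shmalo}. \citet{OpenAI} gives a variational formula at positive temperature. These results identify the free energy or the capacity up to $o(N)$.

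Far more is known for the symmetric perceptron of \citet{APZ}. There the number of solutions is within a bounded factor of its expectation \citep{ALS}, and the critical window has bounded width \citep{Altschuler,SS}; see \citet{DGHL} for further fluctuation results. For half-spaces, the solutions have a nonzero barycenter that depends on the sample. An approximation of comparable accuracy must then depend on the sample too.

\citet[(1.12)]{DS} conjectured that the TAP free energy is such an approximation, with an error of order one. \citet{LY} drew attention to this conjecture when they proved its analogue for Bayesian linear regression with a spherical prior. Their proof compares the posterior with an explicit Gaussian measure, and they ask for methods that reach nonspherical priors and nonquadratic likelihoods. The perceptron has both features, and its log-partition function is not even continuous in the disorder. The present paper proves the conjecture for the perceptron itself in two regimes, one of which contains an entire satisfiable phase together with its critical window.

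\subsection{Problem setup and notation}
We write $|\cdot|$ for the Euclidean norm and $\hat z:=z/|z|$. The projection onto $z^\perp$ is $P_z$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms. The standard normal density and distribution function are $\varphi$ and $\Phi$. A family of random variables is $O_P(1)$ if it is tight.

Let $A$ consist of the first $M$ rows of an infinite sequence of independent $N(0,I_N/N)$ vectors. Fix $\kappa\le0$ and set
\begin{align*}
\cS_M:=\{x\in\{-1,1\}^N:(Ax)_a\ge\kappa\text{ for all }a\le M\},\quad Z_M:=|\cS_M|,\quad M_N:=\max\{M:Z_M\ge1\}.
\end{align*}
Put $\alpha:=M/N$, $k:=|\kappa|$ and $p:=\Phi(\kappa)$. We often omit the subscript $M$.

For $u\in\R$, define
\begin{align*}
\lambda:=\frac{\varphi(u)}{\Phi(u)},\qquad r:=u+\lambda,\qquad \ell:=\lambda r=-\lambda',\qquad\gamma:=\frac{\ell}{1-\ell}.
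\end{align*}
An $N(u,1)$ variable conditioned to be positive has mean $r$ and variance $r'=1-\ell$. Thus $r$ is an increasing bijection from $\R$ to $(0,\infty)$. The function $\ell$ takes values in $(0,1)$ and is decreasing \citep{Sampford}. Define $\cI$ on $(0,\infty)$ by $\cI(r(u)):=-\log\Phi(u)-\lambda(u)^2/2$. Then $\cI>0$, $\cI'=-\lambda$ and $\cI''=\gamma$.

For $m\in(-1,1)^N$, let $q:=|m|^2/N$ and $v:=1-q$. Let $S(m)$ be the entropy of the product measure $\nu$ on $\{-1,1\}^N$ with mean $m$. The TAP functional and the TAP free energy are
\begin{align}
\ft(m):=S(m)-\sum_{a\le M}\cI\left(\frac{(Am)_a-\kappa}{\sqrt v}\right),\qquad F_M:=\sup_{m\in\cD}\ft(m), \label{eq:tap}
\end{align}
where $\cD$ is the convex set of $m\in(-1,1)^N$ with $q<q_0$ and $\min_a(Am)_a>\kappa$. The $a$th constraint contributes
\begin{align*}
\min_{n_a\in\R}\left\{\log\Phi\left(\frac{(Am)_a-vn_a-\kappa}{\sqrt v}\right)+\frac{vn_a^2}2\right\},
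\end{align*}
so \eqref{eq:tap} is the usual two-vector functional \citep{Huang} with its second vector eliminated. With $t:=Am$, put
\begin{align}
u_a:=r^{-1}\left(\frac{t_a-\kappa}{\sqrt v}\right),\qquad n_a:=\frac{\lambda_a}{\sqrt v},\qquad d:=\frac1{Nv}\sum_a\ell_a,\qquad H:=\operatorname{artanh}m, \label{eq:variables}
\end{align}
where $\lambda_a,r_a,\ell_a,\gamma_a,\cI_a$ are the values at $u_a$. The critical points of $\ft$ are the solutions of the TAP equations
\begin{align}
H=A^\top n+dm,\qquad t=Am. \label{eq:tapeq}
\end{align}

Fix any $\alpha_->0$. For a small absolute constant $\alpha_0$ and a large absolute constant $\kappa_0$, we consider two regimes:
\begin{align*}
\text{(I)}\quad&\kappa\le0,&&\alpha_-\le\alpha\le\alpha_0,&&q_0:=1/4;\\
\text{(II)}\quad&\kappa\le-\kappa_0,&&\alpha_-\le\alpha\le1/p,&&q_0:=\sqrt p.
\end{align*}
Regime (II) extends past the capacity, because $\E Z_M\le2^Ne^{-Mp}$. The margin is always fixed as $N\to\infty$.

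Positive constants $c,C$ may depend on $(\kappa,\alpha_-)$, while $L$ denotes an absolute constant. In regime (II), $\ek$ denotes any quantity of absolute value at most $Lp^{1/L}$, so that $k^L\ek=\ek$. All estimates are for large $N$ and are uniform in $M$.

\subsection{Contributions and main results}
To our knowledge, no estimate of constant accuracy was available for the half-space model at any positive density. We obtain three results.
\begin{itemize}
\item \emph{TAP accuracy at constant order.} In both regimes, $e^{F_M}$ counts the solutions up to a bounded factor. This remains true in the critical window, where there may be only boundedly many solutions.
\item \emph{A samplewise formula for the capacity.} In regime (II), the zero-entropy criterion of Krauth and M\'ezard holds for the individual sample, up to $O_P(1)$ constraints.
\item \emph{Geometry of the solution set.} The uniform measure on solutions obeys the band estimate that \citet{LY} proved for the spherical posterior, with the TAP solution in place of the ridge estimator.
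\end{itemize}

The proof conditions on the TAP solution and computes two moments. This strategy is due to \citet{Bolthausen} and \citet{DS}. Conditioning on an exact solution through the Kac--Rice formula was developed by \citet{Huang} and \citet{HMP}. We implement it by an involution that resamples the matrix while fixing the TAP solution, and this loses only a constant factor.

A bounded second moment gives a lower bound only with positive probability. To improve it, we show that the normalized count is close in $L^2$ to a partition function with quadratic energy, whose lower tail follows from Talagrand's isoperimetric argument \citep[Section~2.2]{Tal03}. A comparison with a quadratic model is also used for the symmetric perceptron by \citet{DGHL}. In the critical window we need, in addition, that solutions are isolated, as in \citet{PX}, \citet{ALS} and \citet{GL}. We prove the required conditional estimate directly.

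The first main result is the Ding--Sun conjecture in our two regimes. We read the conjecture as tightness of the error for the self-consistent functional \eqref{eq:tap}.

\begin{thm}[TAP accuracy at constant order]\label{thm:main}
In regime (I) or (II), with probability at least $1-Ce^{-cN}$, the equations \eqref{eq:tapeq} have exactly one solution $m\in\cD$, and $F_M=\ft(m)$. For every $\eta>0$ there is $K<\infty$ such that, for all large $N$,
\begin{align}
\PP\left(Z_M>e^{F_M+K}\right)\le\eta,\qquad\PP\left(F_M\ge K,\ Z_M<e^{F_M-K}\right)\le\eta. \label{eq:main}
\end{align}
Consequently, $\log Z_M-F_M=O_P(1)$ on the event $\{Z_M\ge1\}$.
\end{thm}

The second main result locates the capacity below the scale of its fluctuations.

\begin{thm}[Samplewise capacity]\label{thm:capacity}
Let $\kappa\le-\kappa_0$ and $q_0=\sqrt p$, and set $\widehat M_N:=\max\{M\le N/p:F_M\ge0\}$. Then
\begin{align*}
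M_N-\widehat M_N=O_P(1).
\end{align*}
On the other hand, $\limsup_{N}\sup_{z\in\R}\PP(|M_N-z|\le\eta\sqrt N)\le C\sqrt\eta$ for every $\eta>0$.
\end{thm}

The final result describes where the solutions lie.

\begin{thm}[Concentration on TAP bands]\label{thm:band}
In regime (I) or (II), there are random variables $\mathcal R_N=O_P(1)$ such that, whenever $Z_M\ge1$ and the TAP solution $m$ is unique,
\begin{align*}
\frac1{Z_M}\#\left\{x\in\cS_M:|(x-m)\cdot m|>\varepsilon N\right\}\le\exp\{-cN\varepsilon^2+\mathcal R_N\}\qquad\text{for all }\varepsilon>0.
\end{align*}
\end{thm}

\subsection{Future directions}
We do not prove the conjecture for positive margins, or for $-\kappa_0<\kappa\le0$ and $\alpha>\alpha_0$. In particular, the critical window at zero margin remains open. The restriction to our regimes is used to prove concavity and regularity of the TAP solution, and to bound the two moments on the exponential scale. At zero margin, the latter step would require strict versions of the numerical conditions of \citet{DS} and \citet{Huang} at every density. The limiting laws of $\log Z_M-F_M$ and $M_N-\widehat M_N$ are also open.

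\section{Conditioning on the TAP Solution}
This section shows that, given the TAP solution, the rest of the matrix may be treated as fresh Gaussian noise. As $u\to-\infty$, the expansion of the Gaussian tail gives $\lambda\sim|u|$, $r\sim1/|u|$, $\gamma\sim u^2$ and $\cI=\log|u|+O(1)$. Hence, for all $u$,
\begin{align}
2\ell\le h:=\gamma r^2+\frac{\lambda^2}\gamma\le L,\qquad\gamma\le L(1+\lambda^2),\qquad-\tfrac12\log(1-\ell)-L\le\cI\le L+\log(1+\lambda). \label{eq:scalar}
\end{align}

\subsection{Concavity and Regularity}
In regime (I), let $\Omega:=\R^{M\times N}$ and let $\cE$ be the set of all rows. In regime (II), let $\Omega$ be the open set of matrices with
\begin{align*}
\|A^\top A-\alpha I_N\|<k^5(1+\sqrt\alpha),\qquad\max_{|D|\le N}\|A_D\|<k^3,
\end{align*}
where $A_D$ consists of the rows in $D$, and let $\cE:=\{a:|t_a|>p^{1/8}\}$. We call the rows in $\cE$ exceptional.

For $A\in\Omega$ in regime (II),
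\begin{align}
\#\{a:|(Az)_a|>s\}\le k^6|z|^2/s^2\qquad\text{whenever the right side is less than }N. \label{eq:count}
\end{align}
Put $\lambda_0:=\lambda(k)\asymp kp$ and $\ell_0:=\ell(k)\asymp k^2p$, so that $\alpha\ell_0\le Lk^2$. For $m\in\cD$, it follows that $|\cE|\le p^{1/5}N$ and
\begin{align}
u_a=k+\ek,\quad\lambda_a=(1+\ek)\lambda_0,\quad\ell_a=(1+\ek)\ell_0\quad(a\notin\cE),\qquad d=\alpha\ell_0+\ek. \label{eq:regular}
\end{align}
The Onsager coefficient $d$ is therefore large near the capacity. It will cancel against the curvature of the constraints.

\begin{lem}\label{lem:concave}
Let $\cH:=-\nabla^2\ft(m)$ and $\Gamma:=\operatorname{diag}(\gamma_a)$. For $A\in\Omega$ and $m\in\cD$,
\begin{align*}
\cH\succeq\tfrac12I_N+cA^\top\Gamma A.
\end{align*}
\end{lem}

\begin{proof}
With $\beta:=m\cdot z/(Nv)$, two differentiations give
\begin{align}
z^\top\cH z=\sum_i\frac{z_i^2}{1-m_i^2}-d|z|^2+\sum_a\left\{\frac{\gamma_a(Az)_a^2}v+\frac{2\beta(\gamma_ar_a-\lambda_a)(Az)_a}{\sqrt v}+\beta^2(\gamma_ar_a^2-3\ell_a)\right\}. \label{eq:hessian}
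\end{align}
Since $(\gamma r-\lambda)^2\le\gamma h$ and $\beta^2\le Lq|z|^2/N$, for $0<\eta<1$ we obtain
\begin{align*}
\cH\succeq\left(1-d-\frac{Lq}{\eta N}\sum_ah_a\right)I_N+(1-\eta)A^\top\Gamma A.
\end{align*}
In regime (I), take $\eta=1/2$ and use $d+N^{-1}\sum_ah_a\le L\alpha$. In regime (II), we have $\sum_ah_a\le Lk^4N$. Keeping only the rows outside $\cE$ gives $A^\top\Gamma A\succeq(\alpha\ell_0-\ek)I_N$. With $\eta=k^{-3}$, this yields $(1-2\eta)A^\top\Gamma A\succeq(d-L/k)I_N$, and the claim follows.
\end{proof}

In regime (II), put $n_0:=\lambda(r^{-1}(k))=(1+\ek)\lambda_0$ and
\begin{align*}
g:=\nabla\ft(0)=n_0A^\top\one\sim N(0,\psi I_N),\qquad\psi:=\alpha n_0^2\le Lk^2p.
\end{align*}
The value $\ft(0)=N\log2-Mp+\ek N$ is deterministic. In both regimes, write $\bar t:=A\hat m$ and $b:=A^\top\hat n$.

\begin{lem}[Regularity of the TAP solution]\label{lem:regular}
There is an open set $\cG\subset\Omega$, of probability at least $1-Ce^{-cN}$, on which $\ft$ has a unique critical point $m\in\cD$. This point is nonzero, attains $F$, and has the following properties.
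\begin{enumerate}
\item[(a)] $|n|+|t|\le C\sqrt N$ and $|\bar t|+|b|\le C$. Hence $\Tr\Gamma\le CN$, and at least $M/2$ rows have $|u_a|\le C$.
\item[(b)] $\sum_{a\in\cE}(1+\cI_a)$ is at most $L\alpha N$ in regime (I), and at most $\ek N$ in regime (II).
\item[(c)] In regime (II), $\|A^\top A-\alpha I_N\|\le L(1+\sqrt\alpha)$, $\max_{|D|\le N}\|A_D\|\le Lk$, and
\begin{align*}
\tfrac12\le\frac{|g|^2}{\psi N}\le2,\quad|m-g|\le\ek|g|,\quad|\cE|\le\ek M,\quad|b|\le Lk^2,\quad0\le F-\ft(0)\le\ek N.
\end{align*}
\end{enumerate}
With probability at least $1-Ce^{-cN}$, every matrix within operator distance $N^{-1/3}$ of $A$ belongs to $\cG$.
\end{lem}

This lemma is proved in Appendix~\ref{app:regular}.

\subsection{A Resampling Identity}
Write $\theta:=(m,t)$, and let $\Theta$ be the set of TAP solutions of matrices in $\cG$. The quantities in \eqref{eq:variables} are functions of $\theta$. So are $F$, $\bar t=t/|m|$ and $b=(H-dm)/|n|$. For an independent copy $B$ of $A$, set
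\begin{align}
A':=A+P_n(B-A)P_m=\bar t\,\hat m^\top+\hat n\,b^\top P_m+P_nBP_m. \label{eq:resample}
\end{align}
The conditional law of $A'$ depends only on $\theta$. Denote it by $\PP_\theta$, with expectation $\E_\theta$.

\begin{lem}[Conditioning at constant cost]\label{lem:transfer}
Let $\mathcal J$ be an interval and $\mathcal B$ a Borel set. Suppose that $\PP_\theta((\theta,A')\in\mathcal B)\le\delta$ for all $\theta\in\Theta$ with $F\in\mathcal J$. Then
\begin{align*}
\PP\left(A\in\cG,\ F\in\mathcal J,\ (\theta,A)\in\mathcal B\right)\le C\sqrt\delta\,\PP(F\in\mathcal J).
\end{align*}
\end{lem}

\begin{proof}
Let $\Omega'$ consist of the matrices in $\Omega$ that have a nonzero critical point in $\cD$. By Lemma~\ref{lem:concave} and the implicit function theorem, $\Omega'$ is open and $\theta(A)$ is unique and smooth on it. Define
\begin{align*}
T(\theta,A)&:=(H-A^\top n-dm,\ t-Am),\\
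O_\theta(A,B)&:=\bigl(A+P_n(B-A)P_m,\ B+P_n(A-B)P_m\bigr).
\end{align*}
For fixed $\theta$, the map $O_\theta$ is a linear orthogonal involution. It preserves $Am$ and $A^\top n$, and hence $T(\theta,A)$. By uniqueness, $\Sigma(A,B):=O_{\theta(A)}(A,B)$ is a smooth involution of the open set $\mathcal U:=\{A\in\Omega',\,A'\in\Omega\}$. It preserves $\theta$ and the Gaussian density.

We compute its Jacobian. Let $Y$ be the derivative of $T$ in $(A,B)$, and let $X$ be the derivative of $O_\theta(A,B)$ in $\theta$. Differentiating the invariance of $T$ in $(A,B)$ and in $\theta$ gives
\begin{align*}
YO_\theta=Y,\qquad\partial_\theta T(\theta,A')+YX=\partial_\theta T(\theta,A).
\end{align*}
The derivative of $\Sigma$ is $O_\theta-X\,\partial_\theta T(\theta,A)^{-1}Y$. By Sylvester's identity, its determinant has absolute value
\begin{align*}
\left|\det\left(I-\partial_\theta T(\theta,A)^{-1}YX\right)\right|=\frac{J(A')}{J(A)},\qquad J:=\det\partial_\theta T=\det\cH,
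\end{align*}
where the last equality is a Schur complement. Therefore, for every measurable $\Xi\ge0$,
\begin{align}
\E\left[\one_{\mathcal U}\,\Xi(A,A')\right]=\E\left[\one_{\mathcal U}\,\Xi(A',A)\frac{J(A')}{J(A)}\right]. \label{eq:swap}
\end{align}

Now fix $\theta\in\Theta$. We have $\PP_\theta(A'\in\Omega)\to1$ uniformly, which needs proof only in regime (II). With high probability, $|B^\top\bar t|\le2|\bar t|$ and $|B^\top\hat n|\le2$, and $B$ obeys the two matrix bounds of Lemma~\ref{lem:regular}(c). Then $\bar t\hat m^\top+BP_m$ obeys them with a larger $L$. It differs from $A'$ by at most $|b|+2\le Lk^2$ in operator norm, so $A'\in\Omega$.

Next let $A_1$ and $A_1+V$ lie in $\Omega$ and in the support of $\PP_\theta$, with Hessians $\cH_1$ and $\cH_2$. By \eqref{eq:hessian},
\begin{align*}
\cH_1^{-1/2}\cH_2\cH_1^{-1/2}=I+Y_1+Y_2,\qquad Y_2:=v^{-1}\cH_1^{-1/2}V^\top\Gamma V\cH_1^{-1/2},
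\end{align*}
where $Y_1$ is symmetric and linear in $V$. Lemma~\ref{lem:concave} bounds $\|\cH_1^{-1/2}\|$ and $\|\Gamma^{1/2}A_1\cH_1^{-1/2}\|$ by $C$. Also $\sum_a(\gamma_ar_a-\lambda_a)^2\le L\Tr\Gamma\le CN$. Using $\log(1+x)\le\sqrt x$ for the eigenvalues of $Y_2$, we get
\begin{align*}
\log\frac{\det\cH_2}{\det\cH_1}\le\|Y_1\|_*+\Tr Y_2^{1/2}\le C\|\Gamma^{1/2}V\|_*+C\|V\|_F\le C\sqrt N\|V\|_F.
\end{align*}
Thus, on $\{A'\in\Omega\}$, $\log J(A')$ is a $C$-Lipschitz function of the standard Gaussian matrix $\sqrt NB$. Let $J_\theta$ be the median of $J(A')$ conditional on this event. Gaussian concentration for a Lipschitz extension gives
\begin{align*}
\PP_\theta(A'\in\Omega,\ J(A')\ge J_\theta)\ge\tfrac13,\qquad\E_\theta\left[\one_{\{A'\in\Omega\}}J(A')^2\right]\le CJ_\theta^2.
\end{align*}
Apply \eqref{eq:swap} to the indicator of $\{\theta\in\Theta,\ F\in\mathcal J,\ (\theta,A)\in\mathcal B,\ J(A')\ge J_\theta\}$. The left side is at least one third of the probability in the lemma. On the right side $J(A)\ge J_\theta$, so the conditional Cauchy--Schwarz inequality bounds it by $C\sqrt\delta\,\PP(F\in\mathcal J)$.
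\end{proof}

\section{TAP Accuracy at Constant Order}
This section proves Theorems~\ref{thm:main} and~\ref{thm:band}. Until the last subsection we fix $\theta\in\Theta$, and $\cS$ and $Z$ refer to the matrix $A'$. All estimates are uniform in $\theta$.

\subsection{An Exact Representation}
For $x\in\{-1,1\}^N$, define
\begin{align*}
\rho:=\hat m\cdot(x-m),\qquad y:=P_mx,\qquad\tau:=b\cdot y,\qquad\mu:=\rho\bar t+\tau\hat n,\qquad w:=\frac{|y|^2}N=v-\frac{2|m|\rho+\rho^2}N.
\end{align*}
Under $\nu$, the variables $\rho$ and $\bar\tau:=\tau/(1+|b|)$ are centered and $1$-subgaussian, by Hoeffding's lemma. By \eqref{eq:resample}, $A'(x-m)=\mu+\sqrt w\,\xi$, where $\xi:=P_n\zeta$ and $\zeta:=\sqrt NB\hat y$ is standard Gaussian in $\R^M$. For a second point $x'$, we use primes. The vectors $\zeta$ and $\zeta'$ have correlation $R:=\hat y\cdot\hat y'$.

We have $\nu(x)=\exp\{H\cdot(x-m)-S(m)\}$ and $H=(A')^\top n+dm$. Therefore
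\begin{align}
W(x):=\frac{e^{-F}\one_{\{x\in\cS\}}}{\nu(x)}=e^{-d|m|\rho}\prod_af_a(\mu_a+\sqrt w\,\xi_a),\qquad f_a(z):=\one_{\{t_a+z\ge\kappa\}}e^{\cI_a-n_az}. \label{eq:weight}
\end{align}
The function $f_a$ is log-concave and bounded by $e^{\cI_a+1}$. For scalar $\mu$, let $\pi_a$ be the probability law proportional to $f_a(\mu+\sqrt wz)\varphi(z)\,dz$. Its log-normalizing constant is
\begin{align}
\Lambda_a(\mu,w)=\cI_a-n_a\mu+\frac{wn_a^2}2+\log\Phi(s),\qquad s:=\frac{t_a-\kappa+\mu-wn_a}{\sqrt w}. \label{eq:Lambda}
\end{align}

\begin{lem}\label{lem:row}
For all $\mu\in\R$ and $w>0$, we have $\Lambda_a(\mu,w)\le\frac12\ell_a\log(v/w)$. If $|\mu|\le K$ and $|w-v|\le1/10$, then, with $\delta:=|\mu|+|w-v|$ and constants depending only on $K$,
\begin{align*}
\Lambda_a=-\frac{\ell_a(w-v)}{2v}+O(\delta^2),\qquad\int z\,d\pi_a=O(\delta),\qquad\int z^2\,d\pi_a=1-\ell_a+O(\delta).
\end{align*}
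\end{lem}

\begin{proof}
The maximum of $\Lambda_a$ over $\mu$ is attained where $\lambda(s)=n_a\sqrt w$. It equals zero when $w=v$. By the heat equation, its derivative in $w$ is $\frac12\partial_\mu^2\Lambda_a=-\ell(s)/(2w)$. Since $\lambda$ and $\ell$ decrease, $\ell(s)-\ell_a$ has the sign of $w-v$. Integration gives the first claim.

At $(\mu,w)=(0,v)$, the law $\pi_a$ is a truncated unit normal with mean zero and variance $1-\ell_a$. It is strongly log-concave, hence $1$-subgaussian. Other values of $(\mu,w)$ arise by reweighting $\sqrt vz$ with the density of $N(\mu,w)$ relative to $N(0,v)$, and then making an affine change of variable. The subgaussian bound controls the derivatives of the resulting integrals uniformly in $u_a$, and Taylor's theorem gives the expansions.
\end{proof}

The linear terms cancel against the Onsager factor in \eqref{eq:weight}:
\begin{align}
-\sum_a\frac{\ell_a(w-v)}{2v}-d|m|\rho=\frac{d\rho^2}2. \label{eq:cancel}
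\end{align}

We remove the projection $P_n$ in two ways. The first is crude. The event $|\hat n\cdot\zeta|,|\hat n\cdot\zeta'|\le1/N$ is independent of $(\xi,\xi')$ and has probability at least $cN^{-2}$. On this event, $\mu+\hat n/N+\sqrt w\zeta$ equals $\mu+\sqrt w\xi+s\hat n$ with $0\le s\le2/N$. Since $n$ has positive entries, this shift preserves all constraints, and it reduces $\prod_af_a$ by at most a constant factor. We refer to the resulting rule as \emph{decoupling}:
\begin{quote}
In an upper bound for the expectation of $W(x)$, $W(x)W(x')$ or $W(x)\one_{\{x'\in\cS\}}$, one may replace $(\xi,\xi')$ by $(\zeta,\zeta')$ and add $1/N$ to $\tau$ and $\tau'$, at the cost of a factor $CN^2$.
\end{quote}
The second way is exact. Let $\Psi(z)=\prod_a\Psi_a(z_a)$ have bounded log-concave factors, and let $\pi_a\propto\Psi_a\varphi$. If $\varpi$ is the log-concave density of $\hat n\cdot z$ under $\bigotimes_a\pi_a$, then
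\begin{align}
\E\Psi(\xi)=\sqrt{2\pi}\,\varpi(0)\,\E\Psi(\zeta). \label{eq:density}
\end{align}
Call $\Psi$ admissible if $\sum_a\{(\int z\,d\pi_a)^2+(\int z^2\,d\pi_a-1+\ell_a)^2\}\le C$.

\begin{lem}[Universality of the local second moment]\label{lem:local}
For admissible $\Psi$ and $\Psi'$, we have $c\le\varpi(0)\le C$ and, uniformly for $|R|\le N^{-1/2}\log N$,
\begin{align*}
\frac{\E\Psi(\xi)\Psi'(\xi')}{\E\Psi(\xi)\,\E\Psi'(\xi')}=(1+o(1))\exp\left\{\frac{R^2}2\sum_a\ell_a^2\right\}.
\end{align*}
\end{lem}

This lemma is proved in Appendix~\ref{app:local}. Both there and below we use the Hermite expansion
\begin{align}
K_a(R):=\frac{\E\Psi_a(\zeta_a)\Psi_a'(\zeta_a')}{\E\Psi_a(\zeta_a)\,\E\Psi_a'(\zeta'_a)}=1+\sum_{j\ge1}c_{a,j}c_{a,j}'R^j, \label{eq:hermite}
\end{align}
where $c_{a,j}$ is the $\pi_a$-mean of the $j$th orthonormal Hermite polynomial. Mehler's formula gives
\begin{align}
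\chi_a:=\sum_{j\ge1}2^{-j}c_{a,j}^2\le2\left(\int e^{z^2/6}\,d\pi_a\right)^2. \label{eq:chi}
\end{align}
Since $\pi_a$ is $1$-subgaussian about its mean, the right side is bounded in terms of that mean.

\subsection{The First Moment}
Let $\mathcal N$ be the whole cube in regime (I), and $\mathcal N:=\{x:|\rho|\le k^{-10}\sqrt N\}$ in regime (II).

\begin{lem}\label{lem:first}
We have $\E_\theta\sum_{x\in\cS\cap\mathcal N}e^{\rho^2/256}\le Ce^F$.
\end{lem}

\begin{proof}
We must bound $\sum_{x\in\mathcal N}\nu(x)e^{\rho^2/256}\E_\theta W(x)$. In regime (I), Lemma~\ref{lem:regular}(b) gives $W\le e^{L\alpha N}$. The points with $|\rho|>\sqrt N/4$ have $\nu$-mass at most $2e^{-N/32}$, and $\rho^2\le4N$, so they contribute $o(1)$. We discard them. For the remaining points of $\mathcal N$, we claim that
\begin{align}
Q:=\sum_a\Lambda_a(\mu_a,w)-d|m|\rho\le\frac{\rho^2+\bar\tau^2}{16}. \label{eq:exponent}
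\end{align}
The argument also applies after $1/N$ is added to $\tau$.

Here $w\ge2/5$ and $|w-v|\le2|\rho|/\sqrt N$. The first claim of Lemma~\ref{lem:row} gives
\begin{align}
\Lambda_a\le-\frac{\ell_a(w-v)}{2v}+L\ell_a(w-v)^2. \label{eq:rowcrude}
\end{align}
Thus $Q\le Ld\rho^2$ by \eqref{eq:cancel}. This proves \eqref{eq:exponent} in regime (I), and in regime (II) when $\alpha\ell_0\le1/k$.

In the remaining case $1/\alpha=\ek$. For $a\notin\cE$ we have $\hat n_a\le L/\sqrt M$, and $|\tau|\le Lk^2\sqrt N$, so $\tau\hat n_a=\ek$. Let $D$ consist of $\cE$ and the rows with $|\rho\bar t_a|>k^{-4}$. Then $|D|\le N$ by \eqref{eq:count}, and $|w-v|\le2k^{-10}|\rho|/\sqrt N$. For $a\notin D$, the argument in \eqref{eq:Lambda} satisfies $|s-k|\le Lk^{-4}$ along the segment from $(0,v)$ to $(\mu_a,w)$. There
\begin{align*}
\partial_\mu^2\Lambda_a\le-(1-Lk^{-3})\ell_0,\qquad|\partial_\mu\partial_w\Lambda_a|+|\partial_w^2\Lambda_a|\le Lk^4p.
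\end{align*}
Taylor's theorem therefore gives
\begin{align*}
\Lambda_a\le-\frac{\ell_a(w-v)}{2v}-(1-Lk^{-3})\frac{\ell_0\mu_a^2}2+Lk^9p(w-v)^2.
\end{align*}
Use \eqref{eq:rowcrude} for $a\in D$. By Lemma~\ref{lem:regular}(c),
\begin{align*}
\sum_{a\notin D}\mu_a^2\ge(1-k^{-3})\left\{\alpha-L(1+\sqrt\alpha)-Lk^2\right\}\rho^2-k^3\tau^2.
\end{align*}
Since $d=\alpha\ell_0+\ek$, summation and \eqref{eq:cancel} yield $Q\le L\rho^2/k+\ek\bar\tau^2$. This proves \eqref{eq:exponent}.

Decoupling now gives $\E_\theta W(x)\le CN^2e^{(\rho^2+\bar\tau^2)/16}$. If $|\rho|+|\bar\tau|\le\log N$, the factor $N^2$ can be removed by \eqref{eq:density}. Indeed, $|\mu|\le C\log N$, so Lemmas~\ref{lem:regular}(a) and~\ref{lem:row} give at least $cN$ rows with $\hat n_a^2\operatorname{Var}(\pi_a)\ge c/N$, and a log-concave density is at most the reciprocal of its standard deviation. The subgaussian tails of $\rho$ and $\bar\tau$ finish the proof.
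\end{proof}

\subsection{The Second Moment and a Quadratic Surrogate}
Let $\mathcal T:=\{x:|\rho|\le2,\ |\bar\tau|\le2\}$, so that $\nu(\mathcal T)\ge1/2$. On this band $|\mu|\le C$ and $|w-v|\le C/\sqrt N$. By Lemma~\ref{lem:row}, the product in \eqref{eq:weight} is admissible. Equations \eqref{eq:cancel} and \eqref{eq:density}, with Lemma~\ref{lem:local}, then give $c\le\E_\theta W(x)\le C$.

Put $\Gamma^\flat:=\operatorname{diag}(\min\{\gamma_a,\sqrt N\})$, and define
\begin{align*}
\omega(x):=\frac{W(x)}{\E_\theta W(x)},\quad\omega^\flat(x):=\frac{e^{-\xi^\top\Gamma^\flat\xi/2}}{\E_\theta e^{-\xi^\top\Gamma^\flat\xi/2}},\quad U:=\sum_{x\in\mathcal T}\nu(x)\omega(x),\quad U^\flat:=\sum_{x\in\mathcal T}\nu(x)\omega^\flat(x).
\end{align*}
Then $Z\ge ce^FU$. The quadratic weight is also admissible, because its laws $\pi_a$ are centered with variance $\max\{1-\ell_a,(1+\sqrt N)^{-1}\}$.

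Hoeffding's inequality in $x'$, for fixed $x$, gives
\begin{align}
\nu^{\otimes2}(x,x'\in\mathcal T,\ |R|\ge s)\le2e^{-Ns^2/4}. \label{eq:Rtail}
\end{align}
Let $\tilde\gamma_j$ be the eigenvalues of the compression of $\Gamma^\flat$ to $n^\perp$, and set $\tilde\ell_j:=\tilde\gamma_j/(1+\tilde\gamma_j)$. Gaussian integration, interlacing and convexity give
\begin{align}
K^\flat(R):=\E_\theta\omega^\flat(x)\omega^\flat(x')=\prod_j(1-R^2\tilde\ell_j^2)^{-1/2}\le\prod_a(1-\ell_a^2)^{-R^2/2}\le e^{NR^2/16}. \label{eq:flat}
\end{align}
The last step uses \eqref{eq:scalar} and Lemma~\ref{lem:regular}(b) on $\cE$, and $\alpha\ell_0^2=\ek$ outside $\cE$. It also shows that $\sum_a\ell_a^2\le N/8$.

\begin{lem}[Quadratic approximation]\label{lem:second}
We have $\E_\theta(U-U^\flat)^2\le o(1)+Ce^{-F}$.
\end{lem}

\begin{proof}
Let $R_*:=1$ in regime (I), and $R_*:=1-L_0/k^2$ in regime (II), where $L_0$ is a large absolute constant. We first prove that
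\begin{align}
\E_\theta\omega(x)\omega(x')\le CN^2e^{NR^2/16}\qquad\text{for }x,x'\in\mathcal T\text{ with }R\le R_*. \label{eq:global}
\end{align}
By decoupling, it suffices to bound $\prod_aK_a(R)$ for $\Psi_a(z)=f_a(\mu_a+\sqrt wz)$ and its primed version. We have $\chi_a\le L$ and $K_a\le Le^{\cI_a}$ when $|\mu_a|,|\mu_a'|\le1$. At most $C$ rows fail this condition, and for them the same bounds hold with $C$ in place of $L$.

In regime (II), all but $C$ of the rows outside $\cE$ have $|\mu_a|,|\mu_a'|\le p^{1/8}$. For such a row, the arguments $s,s'$ in \eqref{eq:Lambda} are $k+\ek$. Absorbing the linear exponentials into the Gaussian means gives
\begin{align*}
K_a(R)=e^{Rn_a^2\sqrt{ww'}}\frac{\PP(\zeta_a\ge-s_1,\ \zeta_a'\ge-s_2)}{\Phi(s)\Phi(s')},\qquad|s_1-s|+|s_2-s'|\le L\lambda_0.
\end{align*}
The numerator is at most $\Phi(s_1)\Phi(s_2)+\PP(\zeta_a+\zeta_a'\le-s_1-s_2)$. Hence
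\begin{align}
K_a(R)\le1+L\lambda_0^2+Lp\,e^{-k^2(1-R)/5}. \label{eq:pairrow}
\end{align}
Taking equal factors and $R=1/2$ shows that $\chi_a\le\ek p$ for these rows. Thus $\sum_a\chi_a$ is at most $L\alpha N$ in regime (I), and at most $\ek N$ in regime (II). For $|R|\le1/2$, \eqref{eq:hermite} gives
\begin{align*}
\sum_a\log K_a(R)\le\sum_a|c_{a,1}c_{a,1}'|+4R^2\sum_a\sqrt{\chi_a\chi_a'}\le C+NR^2/16.
\end{align*}
For $|R|>1/2$ and $R\le R_*$, Lemma~\ref{lem:regular}(b) and \eqref{eq:pairrow} bound the same sum by $C+N/64$. This proves \eqref{eq:global}.

Expand $\E_\theta(U-U^\flat)^2$ over pairs in $\mathcal T$. For $|R|\le N^{-1/2}\log N$, the four terms cancel up to $o(1)e^{NR^2/16}$, by Lemma~\ref{lem:local}. For larger $|R|$, drop the negative cross terms and use \eqref{eq:flat} and \eqref{eq:global}. By \eqref{eq:Rtail}, all these contributions sum to $o(1)$. Since $\nu(x')\omega(x')\le Ce^{-F}\one_{\{x'\in\cS\}}$, what remains is at most
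\begin{align}
Ce^{-F}\max_{x\in\mathcal T}\sum_{x'\in\mathcal T:\,R>R_*}\E_\theta\left[\omega(x)\one_{\{x'\in\cS\}}\right]. \label{eq:near}
\end{align}
This term occurs only in regime (II).

Let $j$ be the Hamming distance between $x$ and $x'$. Since $|\rho-\rho'|\le\min\{4,2j/|m|\}$ and $|m|\ge c\sqrt N$, both $(\rho-\rho')^2$ and $N(\sqrt w-\sqrt{w'})^2$ are $o(j)$. Expanding $|x-x'|^2=4j$ gives
\begin{align*}
1-R=(2+o(1))\frac j{Nv}.
\end{align*}
Thus $j\le L_0N/k^2$ in \eqref{eq:near}. Recall that $\binom Nj\le e^{2\sqrt{jN}}$. If $Mp\le N/2$, then $F\ge N/6$, while the sum has at most $e^{LN/k}$ terms. In that case \eqref{eq:near} is $o(1)$.

Suppose that $Mp>N/2$ and $j\ge1$, and put $\delta:=\sqrt{j/N}\le L/k$. After decoupling, the expectation in \eqref{eq:near} is at most $CN^2$ times the product, over rows, of the probability that $x'$ satisfies the row when $\zeta_a\sim\pi_a$. We have $|\mu-\mu'|^2\le Lk^4j$. Hence at least $M/2$ rows lie outside $\cE$ and satisfy $|\mu_a|\le p^{1/8}$ and $|\mu_a-\mu_a'|\le\delta$.

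For such a row, the slack $t_a-\kappa+\mu_a+\sqrt w\zeta_a$ lies in $[0,\delta]$ with $\pi_a$-probability at least $kp\delta/L$. On that event $|\zeta_a|\le2k$. Given $\zeta_a$, the slack of $x'$ is then Gaussian, with standard deviation $\sqrt{w'(1-R^2)}\ge\delta$ and mean at most
\begin{align*}
2\delta+2k|R\sqrt{w'}-\sqrt w|\le L\delta.
\end{align*}
So $x'$ violates the row with probability at least $kp\delta/L$. It follows that
\begin{align*}
\E_\theta\left[\omega(x)\one_{\{x'\in\cS\}}\right]\le CN^2e^{-k\sqrt{jN}/L}.
\end{align*}
For large $\kappa_0$, the terms with $j\ge1$ sum to $o(1)$. The term $x'=x$ equals one. Thus \eqref{eq:near} is at most $Ce^{-F}$.
\end{proof}

\begin{lem}\label{lem:lower}
For every $\eta>0$ there is $K<\infty$ such that, for all large $N$, we have $\PP_\theta(Z<e^{F-K})\le\eta$ whenever $F\ge K$.
\end{lem}

\begin{proof}
Regard $U^\flat$ as a function of $G:=\sqrt NB$. Let $\langle\cdot\rangle$ average independent points of $\mathcal T$ with weights $\nu\omega^\flat/U^\flat$. Gaussian integration by parts gives
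\begin{align*}
\E_\theta\nabla\omega^\flat(x)\cdot\nabla\omega^\flat(x')=R\,\partial_RK^\flat(R)\le R^2\Tr(\Gamma)K^\flat(R).
\end{align*}
By \eqref{eq:Rtail} and \eqref{eq:flat},
\begin{align*}
\E_\theta\left[(U^\flat)^2(1+N\langle R^2\rangle)+\|\nabla U^\flat\|_F^2\right]\le C,\qquad\E_\theta U^\flat\ge\tfrac12.
\end{align*}
The Paley--Zygmund and Markov inequalities give a set of probability at least $c$ on which $U^\flat\ge1/4$, $\|\nabla\log U^\flat\|_F\le C$ and $\langle R^2\rangle\le C/N$. For $G$ in this set and any matrix $V$, Jensen's inequality yields
\begin{align*}
\log\frac{U^\flat(G+V)}{U^\flat(G)}\ge\nabla\log U^\flat(G)\cdot V-\frac{\sqrt N}2\langle|V\hat y|^2\rangle\ge-C\|V\|_F-C\|V\|_F^2,
\end{align*}
because $\|\langle\hat y\hat y^\top\rangle\|_F^2=\langle R^2\rangle$. By Gaussian isoperimetry, there is $\delta>0$ such that $\PP_\theta(U^\flat<2\delta)\le\eta/2$. Lemma~\ref{lem:second} and Chebyshev's inequality give $\PP_\theta(U<\delta)\le\eta$ once $F$ and $N$ are large. Since $Z\ge ce^FU$, the lemma follows.
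\end{proof}

\subsection{Return to the Original Model}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:band}]
We first show that, with probability at least $1-Ce^{-cN}$,
\begin{align}
|\cS\setminus\mathcal N|\le e^{F-cN}. \label{eq:far}
\end{align}
Only regime (II) needs an argument. On $\cG$, Lemma~\ref{lem:regular}(c) shows that $x\notin\mathcal N$ implies
\begin{align*}
\Bigl|M^{-1/2}\sum_a(Ax)_a\Bigr|=\frac{|g\cdot x|}{\sqrt{\psi N}}\ge\tfrac13k^{-10}\sqrt N.
\end{align*}
For fixed $x$, conditionally on $x\in\cS$, the normalized sum is $1$-subgaussian about its mean $\lambda_0\sqrt M=\ek\sqrt N$. The expected number of solutions satisfying this inequality is therefore at most $2e^{-k^{-20}N/L}\E Z$. Since $\log\E Z=\ft(0)+\ek N$ and $F\ge\ft(0)$, Markov's inequality proves \eqref{eq:far}.

Lemmas~\ref{lem:first} and~\ref{lem:transfer}, with \eqref{eq:far} and $\rho^2\le4N$, give on $\cG$
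\begin{align}
e^{-F}\sum_{x\in\cS}e^{c\rho^2}=O_P(1). \label{eq:weighted}
\end{align}
This implies the first bound in \eqref{eq:main}. The second follows from Lemma~\ref{lem:lower} and Lemma~\ref{lem:transfer} with $\mathcal J=[K,\infty)$. If $Z\ge1$ and $F<K$, then $\log Z-F>-K$ automatically. Together with Lemma~\ref{lem:regular}, this proves Theorem~\ref{thm:main}.

On $\{Z\ge1\}$, we may now replace $e^{-F}$ by $1/Z$ in \eqref{eq:weighted}. Since $|(x-m)\cdot m|\le\sqrt N|\rho|$, Markov's inequality for the uniform measure on $\cS$ proves Theorem~\ref{thm:band} on $\cG$. Off $\cG$, take $\mathcal R_N:=CN$.
\end{proof}

\section{The Samplewise Capacity}
This section proves Theorem~\ref{thm:capacity}. The index $\widehat M_N$ is random, so Theorem~\ref{thm:main} cannot be applied to it directly. Instead we sum over $M$, using the factor $\PP(F\in\mathcal J)$ in Lemma~\ref{lem:transfer}.

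Throughout, $N/(4p)\le M\le N/p$. With probability $1-o(1)$, the events $\cG=\cG_M$ and \eqref{eq:far} hold for all these $M$. Then $F_M=N\log2-Mp+\ek N$, which exceeds $cN$ at the left end of the range and is below $-cN$ at the right end. Since $\cI>0$, the decrements $\Delta_M:=F_M-F_{M+1}$ are nonnegative.

\begin{lem}\label{lem:increments}
Condition on the first $M$ rows, suppose that $\cG_M$ holds, and let $\mathsf a$ be the next row. Then $\Delta_M\ge c$ with probability at least $1/2$, and $\Delta_M\le C+C(\mathsf a\cdot m)^2$ with probability at least $1-N^{-3}$.
\end{lem}

\begin{proof}
With probability at least $1/2$, we have $|\mathsf a|\le2$ and $|\mathsf a\cdot m|\le1$. By Lemma~\ref{lem:concave}, a point at distance at least one from $m$ loses at least $1/4$ in the old functional. A point at distance less than one loses at least $\cI(2k+6)$ through the new constraint. This proves the first claim.

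Let $z$ be the projection of $\mathsf a$ onto the subspace defined by $z_i=0$ for $|m_i|>1/2$ and $(Az)_a=0$ for $a\in\cE$. This subspace has dimension at least $N/2$. With probability at least $1-N^{-3}$,
\begin{align*}
\tfrac14\le\mathsf a\cdot z=|z|^2\le2,\qquad\|z\|_\infty+\|Az\|_\infty\le N^{-1/3},\qquad s:=4|\mathsf a\cdot m|\le\log N.
\end{align*}
The segment from $m$ to $m+sz$ then lies in $\cD$. Along it, the coordinates and rows that move stay away from their boundaries, so \eqref{eq:hessian} and \eqref{eq:scalar} give $z^\top\cH z\le C$. The old functional loses at most $Cs^2$. Since $\mathsf a\cdot(m+sz)\ge0$, the new constraint costs at most $\cI(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By monotonicity, the sum of $\min\{\Delta_M,c\}$ over the indices with $F_M\in[z,z+1]$ is at most $1+c$. Taking expectations and using Lemma~\ref{lem:increments}, we obtain
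\begin{align}
\sum_M\PP(F_M\in[z,z+1])\le C\qquad\text{for every }z. \label{eq:visits}
\end{align}
Conditionally on the first $M$ rows, $\mathsf a\cdot m$ is $N(0,q)$. On $\cG_M$, the conditional probability that $\Delta_M>s$ is therefore at most $Ce^{-cs}+N^{-3}$. With \eqref{eq:visits}, this shows that the sequence $F_M$ skips a fixed interval of length $K'$ with probability at most $Ce^{-cK'}+o(1)$.

Fix $K'\ge1$ and $\delta>0$. By Lemmas~\ref{lem:first} and~\ref{lem:lower}, there is $K>0$ such that $\PP_\theta(Z=0)\le\delta$ when $F\ge K$, and $\PP_\theta(\cS\cap\mathcal N\ne\emptyset)\le\delta$ when $F\le-K$. Apply Lemma~\ref{lem:transfer} to the intervals $[K,K+K']$ and $[-K-K',-K]$, sum over $M$, and use \eqref{eq:visits} and \eqref{eq:far}. Outside an event of probability
\begin{align*}
Ce^{-cK'}+CK'\sqrt\delta+o(1),
\end{align*}
there are indices $M_1<M_2$ with $F_{M_1}$ in the first interval, $F_{M_2}$ in the second, $Z_{M_1}\ge1$ and $Z_{M_2}=0$. Both $M_N$ and $\widehat M_N$ then lie in $[M_1,M_2)$. Their distance is at most $\#\{M:|F_M|\le K+K'\}$, whose expectation is at most $C(K+K')$. Choosing $K'$ large and then $\delta$ small proves tightness.

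For the fluctuation bound, write $A=\one g^\top/(n_0M)+P_\one A$, and vary $|g|$ with $\hat g$ and $P_\one A$ fixed. The variable $|g|$ is independent of these two and has density at most $C$. With probability $1-o(1)$, it lies within $\log N$ of $\sqrt{\psi N}$, and the matrix stays in $\cG$ throughout that interval, by the last assertion of Lemma~\ref{lem:regular}. There the envelope theorem gives
\begin{align*}
\frac{\partial F_M}{\partial|g|}=\frac{(\one\cdot n)(\hat g\cdot m)}{n_0M}\ge c\sqrt N.
\end{align*}
Hence $\PP(|F_M|\le\sqrt{\eta N})\le C\sqrt\eta+o(1)$. If $|\widehat M_N-M|\le2\eta\sqrt N$, then $|F_M|$ is at most the sum of the decrements within distance $2\eta\sqrt N+1$ of $M$. By Lemma~\ref{lem:increments} and Markov's inequality, this sum exceeds $\sqrt{\eta N}$ with probability at most $C\sqrt\eta+o(1)$. The estimate transfers from $\widehat M_N$ to $M_N$ by the first part.
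\end{proof}

\appendix
\section{Regularity of the TAP Solution}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
\textit{The good event.} In both regimes, $\cG$ requires $\|A^\top A-\alpha I_N\|<L(1+\sqrt\alpha)$ and
\begin{align}
\|A^\top z\|_1>\tfrac12\sqrt N|z|. \label{eq:kashin}
\end{align}
Here $z\ne0$ is arbitrary in regime (I), and has at most $p^{1/5}N$ nonzero entries in regime (II). In regime (II), we also require $\max_{|D|\le N}\|A_D\|<Lk$, $\psi N/2<|g|^2<2\psi N$, and
\begin{align}
|\sigma(g)|+|\sigma(Ag)|<\psi^2\sqrt N,\qquad\sigma(z)_i:=\max\{|z_i|-p^{1/8}/2,\,0\}. \label{eq:tails}
\end{align}

The matrix bounds follow from Gaussian singular-value estimates and a union bound over at most $e^{Lk^2N}$ sets $D$. For a fixed unit vector $z$, the quantity $\|A^\top z\|_1/\sqrt N$ concentrates exponentially around $\sqrt{2/\pi}$. A net in each relevant coordinate subspace gives \eqref{eq:kashin}, since the nets have total size $e^{L\alpha N}$ or $e^{\ek N}$.

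Given $g$, the vector $Ag$ is Gaussian, with mean entries at most $2n_0$ and covariance at most $2\psi I_M$. The mean squares of the two terms in \eqref{eq:tails} are thus at most $L(M+N)\exp\{-p^{1/4}/(L\psi)\}\le\psi^4N/100$, and Gaussian concentration gives \eqref{eq:tails}. Each condition holds with room to spare, which proves the final assertion of the lemma.

\medskip\noindent\textit{Existence.} In regime (I), \eqref{eq:kashin} says that $A[-1,1]^N$ contains the ball of radius $\sqrt N/2$. So there is $m^\circ$ with $Am^\circ=\one$ and $\|m^\circ\|_\infty\le2\sqrt\alpha$, and $F\ge N(\log2-L\alpha)$. Since $\ft\le N(\log2-q/2)$, the supremum is not approached at $q=q_0$. In regime (II), the same conclusion follows from
\begin{align*}
\ft(m)\le\ft(0)+g\cdot m-|m|^2/4,
\end{align*}
which also gives the bound on $F-\ft(0)$. The functional tends to $-\infty$ as a constraint becomes tight, and the entropy has infinite inward slope at the boundary of the cube. The maximum is therefore interior. Uniqueness follows from Lemma~\ref{lem:concave}. The maximizer is nonzero, by \eqref{eq:tapeq} and \eqref{eq:kashin} in regime (I), and because $g\ne0$ in regime (II). In regime (II), strong concavity gives $|m|\le2|g|$, and \eqref{eq:count} then gives $|\cE|\le\ek M$.

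\medskip\noindent\textit{Parts (a) and (b).} Take the inner product of \eqref{eq:tapeq} with $m$, and use $n_a(t_a-\kappa)=\ell_a$. This gives
\begin{align*}
m\cdot H+k\|n\|_1=Nd,
\end{align*}
so $\|H\|_1\le L(1+d)N$. Let $n_\cE$ agree with $n$ on $\cE$ and vanish elsewhere. By \eqref{eq:kashin},
\begin{align*}
\tfrac12\sqrt N|n_\cE|\le\|H\|_1+d\|m\|_1+\sqrt N\|A\|\,|n-n_\cE|.
\end{align*}
Thus $|n|\le L\sqrt N$ in regime (I). In regime (II), \eqref{eq:regular} gives $|n|\le Lk^2\sqrt N$, and then \eqref{eq:tapeq} gives $|H|\le Lk^3\sqrt N$. Part (a) follows from these bounds, the bound on $\|A\|$, and \eqref{eq:scalar}.

In regime (I), $\sum_a\cI_a=S(m)-F\le L\alpha N$. In regime (II), \eqref{eq:scalar} and Jensen's inequality bound the sum in (b) by $|\cE|\{L+\log(1+|n|/\sqrt{|\cE|})\}\le\ek N$.

\medskip\noindent\textit{Part (c).} Write $n=n_0\one-\ell_0t+n_\cE+z$. On $\cE$ we have $z_a=\ell_0t_a-n_0$. Outside $\cE$, expansion of $n_a$ in $(t_a,q)$ gives $|z_a|\le\ek\ell_0|t_a|+Lk^2n_0q$. Use $\|A_\cE\|\le Lk$ for the first group of rows. For the second, use $\|A\|\le Lp^{-1/2}$ and $q\le Lk^2p$. We obtain $|A^\top z|\le\ek|g|$. Since $|n|\ge n_0\sqrt M/2\ge|g|/4$, the decomposition yields $|A^\top n|\le Lk^2|n|$, which is the bound on $b$.

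Moreover $\|dI_N-\ell_0A^\top A\|\le\ek$, so \eqref{eq:tapeq} gives $|H-g-A^\top n_\cE|\le\ek|g|$. Taking the inner product with $m-g$, we get
\begin{align}
|m-g|^2\le(m-g)\cdot(m-H)+n_\cE\cdot(t-Ag)+\ek|g|^2. \label{eq:close}
\end{align}
In the first term, coordinate $i$ contributes positively only if $|m_i|<|g_i|$. Its contribution is at most $Lg_i^4\le\ek g_i^2$ when $|g_i|\le p^{1/8}$, and at most $2\sigma(g)_i|H_i|$ otherwise.

In the second term, the rows with $t_a>0$ have $n_a\le2n_0$. They contribute at most $Lkn_0\sqrt{|\cE|}\,|m-g|\le\ek|g|^2$. A row with $t_a<-p^{1/8}$ contributes at most $2n_a\sigma(Ag)_a$. By \eqref{eq:tails}, the right side of \eqref{eq:close} is at most $\ek|g|^2+Lk^3\psi^2N\le\ek|g|^2$.
\end{proof}

\section{The Local Second Moment}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Admissibility gives $\sum_ac_{a,1}^2\le C$ and $\sum_a(c_{a,2}+\ell_a/\sqrt2)^2\le C$, and \eqref{eq:chi} gives $\chi_a\le C$. Hence, by \eqref{eq:hermite},
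\begin{align*}
\sum_a\log K_a(R)=\frac{R^2}2\sum_a\ell_a^2+O\left(|R|+\sqrt NR^2+N|R|^3\right),
\end{align*}
and the error is $o(1)$. This is the required formula with $(\zeta,\zeta')$ in place of $(\xi,\xi')$.

Let $\varpi_2$ be the density of $(\hat n\cdot\zeta,\hat n\cdot\zeta')$ after tilting by $\Psi(\zeta)\Psi'(\zeta')$. By \eqref{eq:density} and its two-dimensional analogue, the ratio in the lemma equals
\begin{align*}
\sqrt{1-R^2}\,\frac{\varpi_2(0,0)}{\varpi(0)\varpi'(0)}\prod_aK_a(R).
\end{align*}
It remains to show that $\varpi(0)\asymp1$ and that the quotient of densities tends to one. It suffices to do so along subsequences.

The laws with density $\varpi$ have bounded mean and variance at most one. By Lemma~\ref{lem:regular}(a) and admissibility, at least $cN$ rows have $\hat n_a\asymp N^{-1/2}$ and $\operatorname{Var}(\pi_a)\ge c$. Lyapunov's central limit theorem applies to their contribution. Every subsequential limit is thus a convolution with a nondegenerate Gaussian law, and has a positive continuous density.

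Under the pair tilt, the rows remain independent. The law of row $a$ has density $\mathcal M_R(z,z')/K_a(R)$ with respect to $\pi_a\otimes\pi_a'$, where $\mathcal M_R$ is the Mehler kernel. Subgaussianity gives $\mathcal M_R=1+Rzz'+O(R^2)$ in $L^2(\pi_a\otimes\pi_a')$. For fixed $s,s'$, the means of $e^{i\hat n_a(sz+s'z')}$ under the pair law and the product law differ by the covariance of this function with $\mathcal M_R/K_a(R)$. That covariance is at most
\begin{align*}
C|R|\hat n_a\left(\hat n_a+|c_{a,1}|+|c_{a,1}'|\right)+CR^2\hat n_a.
\end{align*}
The sum over $a$ is $O(|R|+\sqrt NR^2)=o(1)$. So the limit law of $\varpi_2$ is the product of the limit laws of $\varpi$ and $\varpi'$.

All three densities are log-concave, by Pr\'ekopa's theorem. If log-concave densities converge weakly to a law with a continuous density, then they converge pointwise \citep[Proposition~2]{CS}. Evaluation at the origin proves both claims.
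\end{proof}

\end{document}
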